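# The Exact Cost of Depth in Wasserstein Generalization Bounds for Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the depth $L$ of a hierarchical sampling tree affects the worst-case expected generalization error under a Lipschitz loss. Filatrella, Thobaben and Skoglund bound this error by a sum of Wasserstein sensitivities over the layers. For hypotheses in a Hilbert space, we show that the layers can instead be added in squares. Our bound holds on arbitrary weighted trees, never exceeds theirs, and can be smaller by a factor of order $\sqrt L$. Its constant is optimal. If the loss is $\Lambda$-Lipschitz and every node has quadratic sensitivity at most $\beta$, the worst-case error is exactly $\Lambda\beta\sqrt{4L-2}$ on every tree whose leaves have depth $L$. Over general normed spaces it is $2\Lambda\beta L$. We also treat smooth losses, uniformly smooth Banach spaces, and the Gaussian Location Model.

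## I. Introduction

In Federated Learning (FL), one model is trained on data held by many clients [2]. Such data are often collected in stages: first regions, then clients within a region, then records within a client. This is the multi-stage sampling of survey statistics [3], and it makes the training points dependent.

Filatrella, Thobaben and Skoglund [1] model the stages by a tree with $L$ layers and $N_l$ nodes in layer $l$. For a $\Lambda$-Lipschitz loss, their main theorem gives

$$|\mathrm{gen}|\le \Lambda\sum_{l=1}^L\frac1{N_l}\sum_{|v|=l}a_v, \tag{1}$$

where $a_v$ measures, in Wasserstein-1 distance, how the law of the hypothesis reacts when node $v$ is exchanged with a ghost copy. They point out that (1) misses the dependence on depth in a Gaussian example, and they leave general trees open.

Bound (1) charges the layers as if they all moved the hypothesis in the same direction. Each layer brings fresh randomness, so one may hope for cancellation. The difficulty is that each layer has its own optimal coupling, and these couplings need not be compatible. We show that the cancellation occurs nevertheless. One consequence is

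$$|\mathrm{gen}|\le 2\Lambda\Big(\sum_{l=1}^L\frac1{N_l}\sum_{|v|=l}b_v^2\Big)^{1/2}, \tag{2}$$

where $b_v$ is the Wasserstein-2 sensitivity to node $v$ given its parent.

The contributions are the following.

- A dimension-free bound on arbitrary trees that contains both (1) and (2), with no further condition on the loss or the algorithm (Theorem 5).
- A lower bound that matches it, including the constant, at every depth (Theorem 10).
- Examples showing that the three features separating (2) from (1) are each needed: the geometry, the second moment, and the conditioning on the parent (Proposition 11).
- An account of the depth dependence in the Gaussian Location Model (Proposition 12).

Section II discusses earlier work and Section III sets up the model. Section IV states the results, Section V treats the Gaussian example, and Section VI concludes. Proofs are in the appendices.

## II. Related work

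### A. Generalization theory

Mutual information bounds [4] were refined by passing to individual samples [5] and to supersamples [6]. Rodríguez-Gálvez et al. [7] proved the corresponding Wasserstein bounds, and Aminian et al. [8] sharpened the individual-sample one for asymmetric algorithms.

The individual-sample bound of [7] averages $\Lambda\,\mathbb E\,\mathbb W_1(P_{W|Z_i},P_W)$ over the data points, and its proof also covers dependent data. For a symmetric algorithm, Kantorovich–Rubinstein duality identifies this end-to-end quantity with the largest error over all $\Lambda$-Lipschitz losses. Thus neither (1) nor our bound can lie below it. The purpose of a layerwise bound is to control it by parent–child quantities, and this is the problem that we solve sharply.

### B. Federated Learning

The two-layer split into a participation gap and an out-of-sample gap is due to Yuan et al. [9]. Wang, Long and Mao [10] bound the two gaps by conditional mutual information and add the results. The work closest to ours is [1], which extends this scheme to $L$ layers and to the Wasserstein distance. In meta-learning, two levels can also be handled in one step through mutual information [11], which has an exact chain rule. To our knowledge, the quadratic Wasserstein chain rule (6) below and its sharp constant are new.

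### C. Martingale methods

We write a displacement as the difference of a forward and a backward martingale. This idea is due to Lyons and Zheng [12]. Naor, Peres, Schramm and Sheffield [13] used it for stationary reversible chains in normed spaces. Our step is to build, from unrelated layerwise couplings, a non-stationary chain that admits such a decomposition and joins the test law to the training law.

The resulting constant 4, with savings at the two ends, parallels the quantum union bound for products of projections [14], [15]. The extremal example there also alternates signs [16]. Our lower bound uses the classical fact that an alternating martingale transform can grow linearly in $L^1$.

## III. Preliminaries

### A. Notation

All random variables take values in standard Borel spaces. We write $P_{Y|X}$ for a conditional law, $[K]=\{1,\dots,K\}$, and $e_i$ for a standard basis vector. The Wasserstein distance of order $p$ is $\mathbb W_p\in[0,\infty]$. Unless stated otherwise, the hypothesis set $\mathcal W$ is a Borel subset of a separable real Hilbert space $\mathcal H$, such as $\mathbb R^d$.

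### B. Hierarchical Federated Learning setup

Fix a finite rooted tree. A non-root node $v$ has depth $|v|$ and parent $v^-$. Let $\pi(v)$ be the set of non-root nodes on the path from the root to $v$, including $v$.

The root carries a constant. Going down the tree, each node receives a value $X_v\sim T_v(\cdot\mid X_{v^-})$, drawn with fresh randomness from a kernel $T_v$. The values at the leaves $t$ are the data points. An algorithm is any kernel that produces $W\in\mathcal W$ from $(X_v)_v$.

The leaves have weights $q_t\ge0$ that sum to one, and $q_v$ is the total weight of the leaves $t$ with $v\in\pi(t)$. The model of [1] has constant branching in each layer and $q_v=1/N_{|v|}$.

### C. Generalization error

For a measurable loss $\ell$, set

$$\widehat{\mathcal L}(w)=\sum_tq_t\,\ell(w,X_t),\qquad \mathcal L(w)=\sum_tq_t\int\ell(w,z)\,P_{X_t}(dz),$$

and $\mathrm{gen}=\mathbb E[\mathcal L(W)-\widehat{\mathcal L}(W)]$. We assume that $\ell$ is integrable under $P_{W,X_t}$ and $P_W\otimes P_{X_t}$ for every leaf.

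### D. Supersample construction and sensitivities

Following [1], [6], draw a ghost $\bar X_v\sim T_v(\cdot\mid X_{v^-})$ with fresh randomness. Let $\tilde X_v$ be the pair $X_v,\bar X_v$ in uniformly random order, and let $U_v$ be the position of $X_v$.

**Definition 1.** The linear and quadratic sensitivities of node $v$ are given by

$$a_v=2\,\mathbb E\,\mathbb W_1\big(P_{W|\tilde X_v,U_v},P_{W|\tilde X_v}\big),\qquad b_v^2=\inf_Q\mathbb E\,\mathbb W_2^2\big(P_{W|X_{v^-},X_v},Q_{X_{v^-}}\big).$$

The infimum is over kernels $Q$ from the value of the parent to $\mathcal H$.

The quantity $a_v$ is exactly the node term of [1]. In $b_v$, the kernel $Q$ acts as a prior that may depend on the parent. Write $P^v_{x,y}$ for the law of $W$ given $X_v=x$ and $\bar X_v=y$.

**Lemma 2.** We have

$$a_v=\mathbb E\,\mathbb W_1\big(P^v_{X_v,\bar X_v},P^v_{\bar X_v,X_v}\big),\qquad b_v^2=\inf_{R\,\perp\,X_v\,\mid\, X_{v^-}}\mathbb E\|W-R\|^2, \tag{3}$$

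where $R$ is $\mathcal H$-valued and may be defined on an extension of the probability space. Moreover,

$$b_v^2\le \mathbb E\,\mathbb W_2^2\big(P_{W|X_{v^-},X_v},P_{W|X_{v^-}}\big)\le4\,\mathbb E\,\mathbb W_2^2\big(P_{W|X_{v^-},\tilde X_v,U_v},P_{W|X_{v^-},\tilde X_v}\big). \tag{4}$$

Finally, $a_v\le\sqrt2\,b_v$. If $\mathcal H$ is replaced by a separable Banach space, then $a_v\le2b_v$.

### E. Decomposition along a path

For a nonempty set $S$ of nodes on one path, with shallowest node $f$ and deepest node $g$ (possibly equal), put

$$\Gamma(S)=\Big(4\sum_{v\in S}b_v^2-b_f^2-b_g^2\Big)^{1/2}. \tag{5}$$

Set $\Gamma(\emptyset)=0$, and $\Gamma(S)=\infty$ if $b_v=\infty$ for some $v\in S$. Note that $\Gamma(S)$ is nondecreasing in each $b_v$.

**Proposition 3 (Path coupling).** Let $t$ be a leaf, $A\subseteq\pi(t)$ and $\varepsilon>0$. There are random variables $Z,W^{\rm tr},W^{\rm te}$ with

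$$(W^{\rm tr},Z)\sim P_{W,X_t},\qquad(W^{\rm te},Z)\sim P_W\otimes P_{X_t},$$

such that $W^{\rm tr}-W^{\rm te}=D_1+D_2$, where

$$\mathbb E\|D_1\|\le\sum_{v\in A}a_v,\qquad(\mathbb E\|D_2\|^2)^{1/2}\le\Gamma(\pi(t)\setminus A)+\varepsilon.$$

In particular,

$$\mathbb E\,\mathbb W_2^2(P_{W|X_t},P_W)\le\Gamma(\pi(t))^2\le4\sum_{v\in\pi(t)}b_v^2. \tag{6}$$

## IV. Main results

We give the upper bounds first and then examine their optimality.

### A. Wasserstein distance bounds

**Assumption 4 (Lipschitz property).** For all $w,w'\in\mathcal W$ and all $z$, we have $|\ell(w,z)-\ell(w',z)|\le\Lambda\|w-w'\|$.

**Theorem 5.** Under Assumption 4, for every tree and every algorithm,

$$|\mathrm{gen}|\le\Lambda\sum_tq_t\min_{A\subseteq\pi(t)}\Big[\sum_{v\in A}a_v+\Gamma(\pi(t)\setminus A)\Big]. \tag{7}$$

Each node may thus be charged linearly or quadratically, and the choice may differ between paths. The two extreme choices give the following.

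**Corollary 6.** Under Assumption 4, with sums over the non-root nodes,

$$|\mathrm{gen}|\le\Lambda\min\Big\{\sum_vq_va_v,\ 2\Big(\sum_vq_vb_v^2\Big)^{1/2}\Big\}.$$

The first entry extends (1) to arbitrary trees, and its proof works in every Polish metric space. The second entry is (2). By (4), it can also be written with the supersample of [1]. When the sensitivities $a_v,b_v$ are all of the same order, the first entry grows like $L$ and the second like $\sqrt L$.

**Remark 7.** The proof of Proposition 3 uses only that the values along the path form a Markov chain with a constant start. We may therefore delete any inner nodes of a path and apply (7) with the sensitivities of the shorter chain.

Since Proposition 3 controls a second moment, it also covers losses that are not Lipschitz, such as the squared loss.

**Corollary 8.** Suppose that $\ell\ge0$ and that $\sqrt{\ell(\cdot,z)}$ is $\lambda$-Lipschitz for every $z$. Then

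$$\Big|\sqrt{\mathbb E\mathcal L(W)}-\sqrt{\mathbb E\widehat{\mathcal L}(W)}\Big|\le2\lambda\Big(\sum_vq_vb_v^2\Big)^{1/2}.$$

If $\ell(\cdot,z)$ is nonnegative on $\mathcal H$ with an $H$-Lipschitz gradient, this holds with $\lambda=\sqrt{H/2}$. Zero training loss then implies $\mathbb E\mathcal L(W)\le2H\sum_vq_vb_v^2$.

This use of smoothness is familiar from optimistic rates [17].

The Hilbert structure can be relaxed. A Banach space has *martingale type* $p\in(1,2]$ with constant $C$ if $\mathbb E\|\sum_i d_i\|^p\le C^p\sum_i\mathbb E\|d_i\|^p$ for all finite martingale difference sequences. For example, $L^r$ with $2\le r<\infty$ has this property with $p=2$ and $C=\sqrt{r-1}$ [13, Section 2 and Theorem 4.2].

**Theorem 9.** Let $\mathcal W$ lie in a separable Banach space of martingale type $p$ with constant $C$. Define $b_{v,p}^p$ as $b_v^2$ was defined, with $\mathbb W_p^p$ in place of $\mathbb W_2^2$. Under Assumption 4, (7) holds with $\Gamma(S)$ replaced by $4C(\sum_{v\in S}b_{v,p}^p)^{1/p}$.

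### B. Optimality

Fix any weighted tree whose leaves all have depth $L$, and numbers $\beta_1,\dots,\beta_L\ge0$. Let $G$ be the supremum of $\mathrm{gen}$ over all sampling kernels, Hilbert spaces, $\Lambda$-Lipschitz losses and algorithms such that $b_v\le\beta_{|v|}$ for every $v$.

**Theorem 10.** We have

$$\Lambda\Big(4\sum_l\beta_l^2-2\max_l\beta_l^2\Big)^{1/2}\le G\le\Lambda\Big(4\sum_l\beta_l^2-\beta_1^2-\beta_L^2\Big)^{1/2}.$$

In particular, if $\beta_l=\beta$ for all $l$, then

$$G=\Lambda\beta\sqrt{4L-2}. \tag{8}$$

The lower bound needs only finite data spaces, finite hypothesis sets in Euclidean space, kernels that depend on the layer alone, and algorithms that read only the leaves.

Under the same constraint, (1) and Lemma 2 give $\sqrt2\,\Lambda\beta L$. This agrees with (8) for $L=1$ and is strictly larger for every $L\ge2$, which includes ordinary two-layer FL. Letting $L\to\infty$ in (8) shows that the constant 2 in (2) and the constant 4 in (6) cannot be lowered.

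The next result explains why Theorem 5 needs both a geometric assumption and the new sensitivity $b_v$.

**Proposition 11.** Let $L\ge2$, $\Lambda=1$ and $\varepsilon>0$.

1. *Geometry.* On every tree with all leaves at depth $L$, there is an instance in $(\mathbb R^d,\|\cdot\|_1)$ with all $b_v\le1$ and $\mathrm{gen}\ge2L-\varepsilon$.
2. *Second moment.* There is an instance of depth $L$ in $\mathbb R$ with all $a_v\le2$ and $\mathrm{gen}\ge2L-\varepsilon$.
3. *Conditioning on the parent.* There is a Euclidean instance of depth $L$ with $\mathbb E\,\mathbb W_2^2(P_{W|\tilde X_v,U_v},P_{W|\tilde X_v})\le3$ for all $v$ and $\mathrm{gen}=L-1$.

By part 1, scaling, and $a_v\le2b_v$, the analogue of (8) over all separable Banach spaces is exactly $2\Lambda\beta L$.

## V. Gaussian Location Model

Consider the example of [1], with constant branching in each layer. The root value is $\theta$, and $X_v=X_{v^-}+\epsilon_v$ with independent $\epsilon_v\sim\mathcal N(0,\sigma_{|v|}^2)$ and $\sigma_l>0$. The hypothesis is the mean of the leaves,

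$$W=\theta+\sum_v\epsilon_v/N_{|v|}.$$

Put $V=\sum_l\sigma_l^2$, $\Delta=\sum_l\sigma_l^2/N_l$ and $\Sigma=(\sum_l\sigma_l^2/N_l^2)^{1/2}$. For the loss $|w-z|$, it is shown in [1] that

$$\mathrm{gen}=\sqrt{2/\pi}\,\big(\sqrt{V+\Delta}-\sqrt{V-\Delta}\big). \tag{9}$$

**Proposition 12.**

1. In layer $l$ we have $a_v=2\sigma_l/(\sqrt\pi N_l)$ and $b_v=\sigma_l/N_l$. Hence every 1-Lipschitz loss satisfies $|\mathrm{gen}|\le2\Sigma$.
2. If each node instead records all the increments on its path, then $a_v$ and $b_v$ are unchanged, and some 1-Lipschitz loss has $\mathrm{gen}=\sqrt{2/\pi}\,\Sigma$.
3. In the original model, deleting all inner nodes as in Remark 7 gives the bound $\sqrt2\,\Delta/\sqrt V$. This is at most $\sqrt\pi$ times (9), for all depths, variances and branching factors.

Suppose for example that $\sigma_l=\kappa N_l$. This is the allocation that minimizes $\operatorname{Var}W$ for a given total number of nodes. Then (1) equals $2\kappa L/\sqrt\pi$, while (7) is at most $\kappa\sqrt{4L-2}$.

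For equal variances, (9) contains a factor $L^{-1/2}$ that (1) misses. Part 2 shows that no bound based only on $\Lambda$ and the sensitivities $a_v,b_v$ of the full tree can recover it. Indeed, such a bound is at least $\sqrt{2/\pi}\,\Sigma$, so ours is the best possible up to $\sqrt{2\pi}$. The factor arises because a leaf reveals little about its distant ancestors. Merging the layers captures this, as part 3 shows. That last step is a version of the individual-sample bound of [7] and does not need our chain rule.

## VI. Discussion

The linear accumulation over layers in [1] is optimal for general normed spaces. In a Hilbert space it can be replaced by accumulation in squares, on any tree, and the worst case for equal sensitivities is exactly $\Lambda\beta\sqrt{4L-2}$.

The gain is largest when many layers contribute comparably. If the sensitivities decay geometrically, the two kinds of sum differ only by a constant factor. Like (1), our bounds concern the expected error. For unequal $\beta_l$, the two sides of Theorem 10 differ by a factor of at most $\sqrt2$, and we have not determined the exact value in general.

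## Appendix A. Extra preliminaries

On a Polish metric space with metric $\rho$, the quantity $\mathbb W_p^p(P,Q)$ is the infimum of $\mathbb E\rho(Y,Y')^p$ over couplings of $P$ and $Q$. We use the following facts from [18].

- $\mathbb W_p$ satisfies the triangle inequality, and $\mathbb W_p^p$ is jointly convex under mixtures (Chapter 6 and Theorem 4.8).
- If $P$ and $Q$ depend measurably on a parameter, an optimal coupling can be chosen measurably in that parameter (Corollary 5.22).
- For laws with finite first moments, $\mathbb W_1(P,Q)$ is the supremum of $\int f\,d(P-Q)$ over 1-Lipschitz $f$ (Kantorovich–Rubinstein duality, Remark 6.5).

## Appendix B. Proofs of the main results

### Proof of Lemma 2

For two laws $P,P'$ and $M=(P+P')/2$, convexity and the triangle inequality give

$$\mathbb W_1(P,M)+\mathbb W_1(P',M)=\mathbb W_1(P,P').$$

Given $\tilde X_v=(x,y)$, the variable $U_v$ is uniform and selects between $P^v_{x,y}$ and $P^v_{y,x}$. This proves the first identity in (3).

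Given a kernel $Q$, couple $W$ optimally with $R\sim Q_{X_{v^-}}$, conditionally on $(X_{v^-},X_v)$. Then $R\perp X_v\mid X_{v^-}$. Conversely, any such $R$ provides a coupling with $Q=P_{R|X_{v^-}}$. This proves the second identity.

The first inequality in (4) is the choice $Q=P_{W|X_{v^-}}$. For the second, fix the parent's value and let $P_x$ be the law of $W$ given that value and $X_v=x$. Convexity, the triangle inequality and symmetry give

$$\mathbb E\,\mathbb W_2^2(P_{X_v},\mathbb EP_{\bar X_v})\le\mathbb E\,\mathbb W_2^2(P_{X_v},P_{\bar X_v})\le4\,\mathbb E\,\mathbb W_2^2\big(P_{X_v},\tfrac12P_{X_v}+\tfrac12P_{\bar X_v}\big).$$

Finally, take $R$ as in (3). Given $(X_{v^-},R)$, draw two independent copies $(X,W_1)$ and $(X',W_2)$ of $(X_v,W)$. Since $R\perp X_v\mid X_{v^-}$, both $(X,X',W_1)$ and $(X',X,W_2)$ have the law of $(X_v,\bar X_v,W)$. Hence $a_v\le\mathbb E\|W_1-W_2\|$. The vectors $W_1-R$ and $W_2-R$ are conditionally i.i.d. So $\mathbb E\|W_1-W_2\|^2$ is at most $2\mathbb E\|W-R\|^2$ in a Hilbert space, and at most $4\mathbb E\|W-R\|^2$ in a Banach space. ∎

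### Proof of Proposition 3

Number the nodes from the root to $t$ by $0,1,\dots,k$, and put $S=[k]\setminus A$. For each $l\in S$, choose $R^{(l)}$ with $R^{(l)}\perp X_l\mid X_{l-1}$ and $\mathbb E\|W-R^{(l)}\|^2\le b_l^2+\delta$, where $\delta>0$.

**Step 1: the chain.** We construct a Markov chain through states $Y_l=(\hat X_l,W_l)$, $0\le l\le k$. For $l\in S$, it passes through an extra state $H_l$ between $Y_{l-1}$ and $Y_l$. We maintain two properties:

- (i) $Y_l$ has the law of $(X_l,W)$.
- (ii) Given all states up to $Y_{l-1}$, the variable $\hat X_l$ has law $T_l(\cdot\mid\hat X_{l-1})$.

Start with $Y_0\sim P_{X_0,W}$. Suppose that $Y_{l-1}=(u,w)$ has been constructed.

*Case $l\in A$.* Draw $x\sim P_{X_l|X_{l-1}=u,W=w}$ and, independently, $y\sim T_l(\cdot\mid u)$. By (i), the triple $(x,y,w)$ has the law of $(X_l,\bar X_l,W)$. So $w$ has law $P^l_{x,y}$ given $(x,y)$.

Draw $w'$ from the conditional law, given first coordinate $w$, of a $\mathbb W_1$-optimal coupling of $P^l_{x,y}$ and $P^l_{y,x}$. Set $Y_l=(y,w')$. The pair $(x,y)$ is exchangeable, so $(y,x,w')$ also has the law of $(X_l,\bar X_l,W)$. This gives (i), and (ii) holds by the choice of $y$. By (3),

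$$\mathbb E\|W_l-W_{l-1}\|=a_l. \tag{10}$$

*Case $l\in S$.* Draw $R_l\sim P_{R^{(l)}|X_{l-1}=u,W=w}$ and set $H_l=(u,R_l)$. Given $H_l=(u,r)$, discard $w$ and draw

$$Y_l\sim P_{X_l,W\mid X_{l-1}=u,\,R^{(l)}=r}.$$

The state $H_l$ has the law of $(X_{l-1},R^{(l)})$, which gives (i). Property (ii) follows from $R^{(l)}\perp X_l\mid X_{l-1}$. Moreover,

$$(H_l,W_{l-1})\ \text{ and }\ (H_l,W_l)\ \text{ both have the law of }\ \big((X_{l-1},R^{(l)}),W\big). \tag{11}$$

**Step 2: the endpoints.** By (ii), and since $\hat X_0$ is constant, the conditional law of $(\hat X_1,\dots,\hat X_k)$ given $W_0$ does not depend on $W_0$. Together with (i), this shows that $Z=\hat X_k$, $W^{\rm te}=W_0$ and $W^{\rm tr}=W_k$ have the required laws. Put

$$D_1=\sum_{l\in A}(W_l-W_{l-1}),\qquad D_2=\sum_{l\in S}(W_l-W_{l-1}).$$

The bound on $D_1$ follows from (10). To bound $D_2$, we may assume that $S\ne\emptyset$ and that $b_l<\infty$ for all $l\in S$.

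**Step 3: two martingales.** For $l\in S$, (11) gives

$$m_l:=\mathbb E[W_l-R_l\mid H_l]=\mathbb E[W_{l-1}-R_l\mid H_l].$$

Define

$$F_l=W_l-R_l-m_l,\qquad B_l=W_{l-1}-R_l-m_l.$$

Then $W_l-W_{l-1}=F_l-B_l$, and (11) gives

$$c_l^2:=\mathbb E\|F_l\|^2=\mathbb E\|B_l\|^2\le b_l^2+\delta.$$

The vector $F_l$ is a function of $(H_l,Y_l)$. By the Markov property, it has mean zero given $H_l$ and all earlier states. The vector $B_l$ is a function of $(Y_{l-1},H_l)$, and it has mean zero given $H_l$ and all later states.

Thus $(F_l)$ is a martingale difference sequence, and so is $(B_l)$ in reverse order. Also, for $j\le l$, the vector $B_j$ is determined by the states up to $H_l$. Hence

$$\mathbb E\langle F_l,B_j\rangle=0\qquad(j\le l). \tag{12}$$

**Step 4: the estimate.** Let $F=\sum_{l\in S}F_l$, $B=\sum_{l\in S}B_l$ and $c^2=\sum_{l\in S}c_l^2$. Orthogonality of martingale differences gives $\mathbb E\|F\|^2=\mathbb E\|B\|^2=c^2$.

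Let $f=\min S$ and $g=\max S$. By (12), $F_g$ is orthogonal to every $B_j$, and $B_f$ is orthogonal to every $F_l$. Therefore

$$2|\mathbb E\langle F,B\rangle|=2|\mathbb E\langle F-F_g,B-B_f\rangle|\le(c^2-c_g^2)+(c^2-c_f^2).$$

It follows that

$$\mathbb E\|D_2\|^2=\mathbb E\|F-B\|^2\le4c^2-c_f^2-c_g^2\le\Gamma(S)^2+4k\delta.$$

A small $\delta$ gives the claim. For (6), take $A=\emptyset$. Given $Z$, the pair $(W^{\rm tr},W^{\rm te})$ couples $P_{W|X_t=Z}$ with $P_W$. Let $\varepsilon\to0$. ∎

### Proofs of Theorem 5 and Corollary 6

For each leaf $t$, take the coupling of Proposition 3 with a minimizing set $A$. Then

$$|\mathrm{gen}|=\Big|\sum_tq_t\,\mathbb E\big[\ell(W_t^{\rm te},Z_t)-\ell(W_t^{\rm tr},Z_t)\big]\Big|\le\Lambda\sum_tq_t\,\mathbb E\|W_t^{\rm tr}-W_t^{\rm te}\|.$$

Use $\mathbb E\|D_1+D_2\|\le\mathbb E\|D_1\|+(\mathbb E\|D_2\|^2)^{1/2}$ and let $\varepsilon\to0$. This proves (7).

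The choice $A=\pi(t)$ gives $\Lambda\sum_vq_va_v$. It uses only (10) and the triangle inequality, so it is valid in any Polish metric space. The choice $A=\emptyset$ and Jensen's inequality give $2\Lambda(\sum_vq_vb_v^2)^{1/2}$. ∎

### Proof of Corollary 8

Draw a leaf $t$ with probability $q_t$, and then the coupling of Proposition 3 with $A=\emptyset$. The two square roots in the statement are the $L^2$ norms of $\sqrt{\ell(W^{\rm te},Z)}$ and $\sqrt{\ell(W^{\rm tr},Z)}$. By Minkowski's inequality, they differ by at most $\lambda(\mathbb E\|W^{\rm tr}-W^{\rm te}\|^2)^{1/2}$. Letting $\varepsilon\to0$ gives the bound.

If $f\ge0$ has an $H$-Lipschitz gradient, then

$$0\le f\big(w-\nabla f(w)/H\big)\le f(w)-\|\nabla f(w)\|^2/(2H).$$

So $\sqrt{f+\eta}$ is $\sqrt{H/2}$-Lipschitz for every $\eta>0$. Let $\eta\to0$. ∎

### Proof of Theorem 9

The second identity in (3) holds with exponent $p$, by the same proof. Choose $R^{(l)}$ with $\mathbb E\|W-R^{(l)}\|^p\le b_{l,p}^p+\delta$. The chain and the two martingales above use no inner product. By (11) and conditional Jensen, both $\mathbb E\|F_l\|^p$ and $\mathbb E\|B_l\|^p$ are at most $2^p(b_{l,p}^p+\delta)$. Applying martingale type to $F$ and to $B$ gives

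$$(\mathbb E\|D_2\|^p)^{1/p}\le4C\Big(\sum_{l\in S}(b_{l,p}^p+\delta)\Big)^{1/p}.$$

Conclude as for Theorem 5, with $\delta\to0$. ∎

## Appendix C. Proofs of the lower bounds

We first show that a wide uniform shift hides everything about a bounded lattice vector except its mean.

**Lemma 13.** Let $I$ be finite. Let $\zeta,\zeta'$ be random vectors in $\mathbb Z^I$ with equal means and $\ell_1$ norms at most $D$. Let $Y$ be independent of them and uniform on $[M]^I$. Then, in the $\ell_1$ metric,

$$\mathbb W_1(P_{Y+\zeta},P_{Y+\zeta'})\le4D^2/M.$$

*Proof.* Let $f$ be 1-Lipschitz. Put $g(x)=\mathbb Ef(Y+x)$ and $\partial_ig(x)=g(x+e_i)-g(x)$. Then $\partial_ig(x)$ is the expectation, at $Y+x$, of a function bounded by 1 in absolute value. The laws of $Y+x$ and $Y$ are within total variation distance $\|x\|_1/M$. Hence

$$|\partial_ig(x)-\partial_ig(0)|\le2\|x\|_1/M.$$

For $\|x\|_1\le D$, summing along a shortest lattice path from $0$ to $x$ gives

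$$\Big|g(x)-g(0)-\sum_ix_i\,\partial_ig(0)\Big|\le2D^2/M.$$

The means agree, so $|\mathbb Eg(\zeta)-\mathbb Eg(\zeta')|\le4D^2/M$. Apply duality. ∎

The next lemma is the building block for Theorem 10. Its hypothesis is the midpoint of an edge of a hypercube, and successive layers use opposite endpoints of that edge to define their priors.

**Lemma 14.** Fix a tree with all leaves at depth $L$, a nonempty set $S\subseteq[L]$, an integer $K\ge2$ and $\delta>0$. There are a finite sampling model with kernels depending only on the layer, an algorithm that reads the leaves and has finitely many Euclidean outputs, and functions $h_t(w,z)$ indexed by the leaves, such that:

- (a) $b_v\le\frac12+\delta$ if $|v|\in S$, and $b_v=0$ otherwise.
- (b) $\mathbb Eh_t(W,X_t)\ge|S|(1-2/K)$, and $\mathbb Eh_t(W,Z')=0$ for an independent test point $Z'$.
- (c) $|h_t(w,z)-h_t(w',z)|\le\|w-w'\|^2+\frac12$ for all outputs $w,w'$ and all $z$.

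*Proof.* **The data.** Write $S=\{l_1<\dots<l_k\}$. Call $v$ *active* if $|v|\in S$, and put $s_v=(-1)^i$ when $|v|=l_i$. Give the active nodes independent uniform labels $\xi_v\in[K]$. Let $X_v$ be the list of labels on $\pi(v)$. The leaves together determine the whole labeling $\xi$.

Let $I$ be the finite set of all labelings. In $\mathbb R^I$, define

$$u_v=\mathbb E[e_\xi\mid X_v],\qquad\psi=\frac12\sum_{v\text{ active}}s_v(u_v-u_{v^-}).$$

Thus $u_v$ is the uniform probability vector on the labelings that agree with $\xi$ on $\pi(v)$.

If an active node $v'$ is not in $\pi(v)$, then $\xi_{v'}$ is independent of $(X_v,X_{v'^-})$. Averaging $u_{v'}$ over this label gives $u_{v'^-}$. Therefore

$$\psi_v:=\mathbb E[\psi\mid X_v]=\frac12\sum_{\text{active }v'\in\pi(v)}s_{v'}(u_{v'}-u_{v'^-}),\qquad\mathbb E\psi=0. \tag{13}$$

**The algorithm.** Round each coordinate of $\psi-e_\xi/2$ at random to a neighboring integer, without bias, and call the result $\zeta$. Draw an independent $Y$ uniformly from $[M]^I$, and set

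$$\Theta=Y+\zeta+e_\xi/2.$$

Then $\mathbb E[\Theta\mid\xi]=\mathbb EY+\psi$. Exactly one coordinate of $\Theta$ lies in $\mathbb Z+\frac12$, and the others are integers.

Fix an integer $D$, not depending on $M$, such that $\|\zeta\|_1+1\le D$ always. For $p\in[-D,M+D]^I$, define the Euclidean vector

$$\gamma(p)_{i,r}=\min\{1,\max\{0,p_i-r\}\},\qquad i\in I,\quad r=-D,\dots,M+D-1.$$

This map satisfies $\|\gamma(p)-\gamma(p')\|_1=\|p-p'\|_1$, so it is injective. The algorithm outputs $W=\gamma(\Theta)$.

For integer vectors $p,p'$, the entries of $\gamma(p)-\gamma(p')$ lie in $\{0,\pm1\}$. Hence

$$\|\gamma(p)-\gamma(p')\|^2=\|p-p'\|_1. \tag{14}$$

For two possible values $p,p'$ of $\Theta$, at most two entries equal $\pm\frac12$, and the rest lie in $\{0,\pm1\}$. Hence

$$\|\gamma(p)-\gamma(p')\|^2\ge\|p-p'\|_1-\tfrac12. \tag{15}$$

**Proof of (a).** An inactive node has $X_v=X_{v^-}$, so $b_v=0$. For an active node, put

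$$\Theta^v=\Theta-s_ve_\xi/2=Y+\zeta^v,\qquad\zeta^v=\zeta+\tfrac{1-s_v}2e_\xi\in\mathbb Z^I.$$

Then $\|W-\gamma(\Theta^v)\|=\frac12$ and $\|\zeta^v\|_1\le D$. By (13),

$$\mathbb E[\zeta^v\mid X_v]=\psi_v-\tfrac12s_vu_v=\psi_{v^-}-\tfrac12s_vu_{v^-}.$$

The right side depends only on $X_{v^-}$, which is a function of $X_v$. So the laws of $\zeta^v$ given $X_v$ and given $X_{v^-}$ have the same mean. Lemma 13 and (14) now give

$$\mathbb W_2^2\big(P_{\gamma(\Theta^v)|X_v},P_{\gamma(\Theta^v)|X_{v^-}}\big)\le4D^2/M.$$

With $Q=P_{\gamma(\Theta^v)|X_{v^-}}$, the triangle inequality yields $b_v\le\frac12+2D/\sqrt M$. Choose $M$ large.

**Proof of (b) and (c).** Fix a leaf $t$ and $z\in[K]^k$. Let $C_i\subseteq I$ be the set of labelings whose first $i$ labels on $\pi(t)$ are $z_1,\dots,z_i$. Thus $C_0=I$, and we put $C_{k+1}=\emptyset$. Let $\nu_i$ be the uniform probability vector on $C_i$. On the event $X_t=z$, (13) reads

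$$\psi_t=\tfrac12\nu_0+\sum_{i=1}^{k-1}(-1)^i\nu_i+\tfrac12(-1)^k\nu_k.$$

Let $\varphi_t(z)\in\{\pm1\}^I$ equal $(-1)^i$ on $C_i\setminus C_{i+1}$. Since $\nu_i(C_{i+1})\le1/K$, we have $(-1)^i\langle\varphi_t(z),\nu_i\rangle\ge1-2/K$. Therefore

$$\langle\varphi_t(X_t),\psi_t\rangle\ge k(1-2/K).$$

Define $h_t(\gamma(p),z)=\langle\varphi_t(z),p-\mathbb EY\rangle$. Then $\mathbb Eh_t(W,X_t)=\mathbb E\langle\varphi_t(X_t),\psi_t\rangle$ and $\mathbb Eh_t(W,Z')=\langle\mathbb E\varphi_t(Z'),\mathbb E\psi\rangle=0$. This proves (b). Property (c) follows from (15). ∎

### Proof of Theorem 10

The upper bound is Theorem 5 with $A=\emptyset$. The lower bound is trivial if all $\beta_l$ vanish. Otherwise, by scaling, assume $\Lambda=1$ and $\max_l\beta_l=1$. Fix $K\ge8$ and $0<\delta<1/10$.

Take $n$ independent blocks from Lemma 14, where block $j$ uses the nonempty set $S_j=\{l:j\le n\beta_l^2\}$. Concatenate their node values, and concatenate their hypotheses. Layer $l$ is active in $\lfloor n\beta_l^2\rfloor$ blocks. Product priors and product couplings therefore give

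$$b_v^2\le n\beta_{|v|}^2(\tfrac12+\delta)^2. \tag{16}$$

Let $\Phi_t(w,z)$ be the sum of the functions $h_t$ over the blocks, and put

$$\alpha_n=(1-2/K)\sum_l\lfloor n\beta_l^2\rfloor.$$

There are finitely many block types, so the summands are bounded uniformly in $n$. They are independent under both the training law and the test law. By (b), Chebyshev's inequality and a union bound over the leaves, with probability $1-o(1)$ as $n\to\infty$,

$$\Phi_t(W,X_t)\ge\alpha_n-\delta n\quad\text{and}\quad\Phi_t(W,Z')\le\delta n\qquad\text{for all leaves }t. \tag{17}$$

Let $\mathcal W$ be the finite set of outputs, and define

$$E_z=\{w\in\mathcal W:\max_t\Phi_t(w,z)\ge\alpha_n-\delta n\},\qquad r_n=(\alpha_n-2\delta n-n/2)^{1/2}.$$

Here $r_n>0$ because $\alpha_n\ge3n/4$. Use the 1-Lipschitz loss

$$\ell(w,z)=\min\{r_n,\operatorname{dist}(w,E_z)\},$$

with $\operatorname{dist}(w,\emptyset)=\infty$.

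On the event (17), every training loss is zero. On the same event, each $w'\in E_{Z'}$ satisfies $\Phi_t(w',Z')-\Phi_t(W,Z')\ge\alpha_n-2\delta n$ for some $t$. Summing (c) over the blocks gives $\|W-w'\|^2\ge r_n^2$, so the test loss is $r_n$. Since $0\le\ell\le r_n$, we obtain $\mathrm{gen}\ge(1-o(1))r_n$.

Divide both the hypotheses and the loss values by $\sqrt n(\frac12+\delta)$. The loss remains 1-Lipschitz, and (16) becomes $b_v\le\beta_{|v|}$. Letting $n\to\infty$ gives

$$G^2\ge\frac{(1-2/K)\sum_l\beta_l^2-2\delta-\frac12}{(\frac12+\delta)^2}.$$

Finally let $K\to\infty$ and $\delta\to0$, which gives $G^2\ge4\sum_l\beta_l^2-2$. ∎

### Proof of Proposition 11

**Part 1.** Give the non-root nodes independent uniform labels $\xi_v\in[K]$, and let $X_v$ list the labels on $\pi(v)$. Put $W=\sum_ve_{v,\xi_v}$. The choice $R=W-e_{v,\xi_v}$ shows that $b_v\le1$. The loss

$$\ell(w,z)=\sum_{v,j}w_{v,j}\big(1-2\cdot\mathbf 1\{j=z_{|v|}\}\big)$$

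is 1-Lipschitz for $\|\cdot\|_1$. At a training leaf, each of the $L$ nodes on its path contributes $-1$. Every other contribution, at a training or a test point, has mean $1-2/K$. So $\mathrm{gen}=2L(1-1/K)$. Take $K$ large.

**Part 2.** Let the tree be a single path. Let $\xi_1,\dots,\xi_L$ be independent, each equal to $1/\delta$ with probability $\delta$ and to $0$ otherwise. Put $X_l=(\xi_1,\dots,\xi_l)$, $W=\sum_l\xi_l$ and $\ell(w,z)=|w-\sum_lz_l|$.

Then $a_l=\mathbb E|\xi_l-\bar\xi_l|\le2$, and the training loss is zero. The test loss is $1/\delta$ whenever exactly one of the $2L$ training and test variables is nonzero. So $\mathrm{gen}\ge2L(1-\delta)^{2L-1}$. Take $\delta$ small.

**Part 3.** Again use a single path, and put $K=16L^2$. Let $X_1$ be a uniform array of signs indexed by $\{2,\dots,L\}\times[K]$. For $l\ge2$, draw a uniform index $J_l\in[K]$ and a uniform sign $\eta_l$, all independently. Let $E_l$ be the array equal to $\eta_l$ at $(l,J_l)$ and to 1 elsewhere. Set $X_l=X_{l-1}E_l$, with entrywise multiplication.

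For $j=(j_2,\dots,j_L)$, let $\chi_j(x)=\prod_{l\ge2}x_{l,j_l}$. Define

$$s_l=\chi_J(X_l),\qquad\omega=\sum_{l=1}^L(l-1)s_l,\qquad W=(L^2e_J,\omega).$$

Since $s_l=s_1\eta_2\cdots\eta_l$, the $s_l$ are independent uniform signs. Also, $W$ is independent of $X_1$, so the quantity to be bounded vanishes in layer 1.

Take $\ell((L^2e_j,\omega),z)=-\omega\chi_j(z)$. This is 1-Lipschitz on the range of $W$, because $|\omega|\le L^2/2$. The expected training loss is $-\mathbb E\omega s_L=-(L-1)$, and the expected test loss is zero. Thus $\mathrm{gen}=L-1$.

Now fix $l\ge2$. Write the ghost as $\bar X_l=X_{l-1}\bar E_l$, built from $(\bar J_l,\bar\eta_l)$, and put $\tau=\chi_J(E_l\bar E_l)$. Transform the underlying random variables as follows.

- Multiply $X_1$ by $E_l\bar E_l$.
- If $l\ge3$, multiply both $\eta_{l-1}$ and the entry $(l-1,J_{l-1})$ of $X_1$ by $\tau$.
- If $l<L$, multiply $\eta_{l+1}$ by $\tau$.

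Given $(J,\eta_l,\bar J_l,\bar\eta_l)$, this multiplies independent uniform signs by constants, so it preserves the law. It exchanges $X_l$ and $\bar X_l$, and therefore couples $P^l_{X_l,\bar X_l}$ with $P^l_{\bar X_l,X_l}$.

The transformation multiplies $s_{l-1}$ and $s_l$ by $\tau$, and fixes $J$ and the other $s_i$. If $\bar J_l\ne J_l$, then $\tau=\eta_l=s_{l-1}s_l$. In that case $s_{l-1}$ and $s_l$ are exchanged, and $\omega$ moves by at most 2. Otherwise, which has probability $1/K$, it moves by at most $4L$. Hence

$$\mathbb E\,\mathbb W_2^2\big(P^l_{X_l,\bar X_l},P^l_{\bar X_l,X_l}\big)\le4+16L^2/K=5.$$

By convexity, $\mathbb E\,\mathbb W_2^2(P_{W|\tilde X_l,U_l},P_{W|\tilde X_l})\le5/2$. ∎

## Appendix D. Computations for the Gaussian Location Model

### Proof of Proposition 12

**Part 1.** Let $|v|=l$. Exchanging $\epsilon_v$ with the ghost increment $\bar\epsilon_v$ preserves the joint law and exchanges $X_v$ with $\bar X_v$. It shifts $W$ by $(\bar\epsilon_v-\epsilon_v)/N_l$, which is a function of $(X_v,\bar X_v)$. So the two laws in the first identity of (3) are translates, and

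$$a_v=\frac{\mathbb E|\epsilon_v-\bar\epsilon_v|}{N_l}=\frac{2\sigma_l}{\sqrt\pi N_l}.$$

The variable $R=W-\epsilon_v/N_l$ is admissible in (3), so $b_v\le\sigma_l/N_l$. Conversely, every admissible $R$ of finite cost satisfies $\mathbb E[R\epsilon_v]=0$. Then $\mathbb E[(W-R)\epsilon_v]=\sigma_l^2/N_l$, and Cauchy–Schwarz gives $b_v\ge\sigma_l/N_l$. Corollary 6 gives the bound $2\Sigma$.

**Part 2.** The computations above apply unchanged when $X_v$ is the list of increments on $\pi(v)$. For a leaf value $z=(z_1,\dots,z_L)$, put $m(z)=\sum_lz_l/N_l$ and

$$\ell(w,z)=-(w-\theta)\operatorname{sign}m(z).$$

The expected test loss is zero. Since $\mathbb E[W-\theta\mid X_t]=m(X_t)\sim\mathcal N(0,\Sigma^2)$, we get $\mathrm{gen}=\mathbb E|m(X_t)|=\sqrt{2/\pi}\,\Sigma$.

**Part 3.** In the original model, $\operatorname{Var}X_t=V$ and $\operatorname{Cov}(W,X_t)=\Delta$. Hence $R=W-(\Delta/V)(X_t-\theta)$ is independent of $X_t$. The one-step chain from the root to $t$ therefore has $b_t\le\Delta/\sqrt V$, and $\Gamma(\{t\})=\sqrt2\,b_t$.

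By concavity, $\sqrt{V+\Delta}+\sqrt{V-\Delta}\le2\sqrt V$. So (9) gives

$$\mathrm{gen}=\sqrt{\frac2\pi}\;\frac{2\Delta}{\sqrt{V+\Delta}+\sqrt{V-\Delta}}\ge\frac1{\sqrt\pi}\cdot\frac{\sqrt2\,\Delta}{\sqrt V}.\qquad∎$$
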